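\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\allowdisplaybreaks
\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\mS{{\mathbb S}}
\def\1{{\bf 1}}
\def\cE{{\mathcal E}}
\def\cG{{\mathcal G}}
\def\cM{{\mathcal M}}
\def\cP{{\mathcal P}}
\def\cS{{\mathcal S}}
\def\id{{\rm id}}
\def\eps{\varepsilon}
\def\aad{\alpha_{ad}}
\def\ainj{\alpha_{inj}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Injectivity capacity of adapted ReLU gates -- optimality of layer normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

A Gaussian ReLU layer with $n$ inputs and $\alpha n$ gates becomes injective at a sharp ratio $\ainj$, numerically about $6.698$. We determine how far this ratio can be lowered when the layer may be \emph{adapted} after its weights are drawn. The answer is a second capacity, $\aad$. We give an exact variational formula for it and prove that $3<\aad<\min(5.33,\ainj)$. Above $\aad$, layer normalization alone makes the layer injective, and so does pruning a layer that is wider by a constant factor. Below $\aad$, the layer remains noninjective even if one simultaneously selects its gates from an exponentially large pool, adds an arbitrary update of small linear rank, moves the weights by a small constant fraction of their norm, and chooses all gains and biases freely. At $\aad$ the probability that a plain layer is injective drops from $e^{-\Theta(n)}$ to $e^{-\Theta(n^2)}$. The main step is a disorder chaos estimate for centered spherical perceptrons. It shows that, for every smooth bounded loss, no low rank update raises the ground state energy more than centering does.

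\vspace*{0.25in} \noindent {\bf Index Terms: Injectivity; ReLU networks; Layer normalization; Low rank adaptation; Disorder chaos}.

\section{Introduction}

A network can be inverted only if its first layer loses no information. For ReLU gates this forces the layer to expand, by an amount that depends on the weights. Designed weights need two gates per input \cite{PKLDH22}. Independent Gaussian weights need about $6.7$. That value was obtained by the replica method in \cite{MBBDN23} and by Stojnic \cite{Sto24} through fully lifted random duality theory (fl RDT). Xie \cite{Xie26} recently proved that the threshold exists and obeys the predicted variational formula.

Many layers in use are neither designed nor purely random. They start from random weights and are then normalized \cite{BKH16}, given low rank updates \cite{Hu22}, trained close to initialization \cite{COB19}, or pruned \cite{MYSS20}. We ask how much of the gap between $6.7$ and $2$ these operations can close.

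The tables of \cite{Sto24} suggest that some of it can be closed cheaply. On the full second and third levels of lifting, the smallest nonzero input overlap is $0.78$ and $0.74$. This indicates that the inputs activating the fewest gates cluster around a common direction, which a rank one correction might neutralize. One could then expect a second correction to help further, and a third one further still. We prove that the first correction helps, that layer normalization performs it optimally, and that the next $o(n)$ corrections gain nothing.

\subsection{Our contributions}

All results concern the proportional regime, in which the ratio of the numbers of gates and inputs tends to a constant $\alpha$.

\begin{itemize}
\item We show that normalization, low rank adaptation, small changes of the weights, and pruning share one sharp injectivity threshold,
\[
\mbox{adapted injectivity capacity}\quad=\quad\mbox{centered $\ell_0$ spherical perceptron capacity}.
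\]
Combining these operations does not lower it. The orders of the rank and norm budgets in this statement are optimal (Theorem \ref{thm:main}).
\item The impossibility part follows from a theorem about spherical perceptrons with an arbitrary smooth bounded loss. It needs neither convexity nor a Parisi formula (Section \ref{sec:chaos}).
\item We characterize the new capacity exactly. The formula is the lifting hierarchy of the plain layer with one additional scalar parameter (Theorem \ref{thm:formula}).
\item We locate the two transitions in the probability of injectivity that occur below $\ainj$ (Corollary \ref{cor:prob}).
\item An explicit choice of the parameters gives $\aad<5.33$ (Section \ref{sec:num}).
\end{itemize}

\section{Adapted injectivity capacity -- mathematical setup}

Throughout, $A\in\mR^{m\times n}$ has iid standard normal entries and $m/n\rightarrow\alpha\in(1,\infty)$. The unit sphere of $\mR^n$ is $\mS$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The rows of a matrix $B$ indexed by $I$ form the submatrix $B_I$. The abbreviation \emph{whp} means with probability tending to one; for example, $\|A\|\leq3\sqrt m$ whp. The letter $Z$ denotes a standard normal and $\Phi$ its distribution function. Constants $c,C>0$ never depend on $n$.

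A matrix $B$ is called \emph{injective} if $x\mapsto\max(Bx,0)$ is injective on $\mR^n$. For $\kappa\in\mR$ set
\begin{equation}
d_\kappa(B)\triangleq\min_{x\in\mS}\#\{i:(Bx)_i>\kappa\},\qquad d(B)\triangleq d_0(B).
\end{equation}
Deciding whether $d(A)<n$ is the $\ell_0$ spherical perceptron of \cite{Sto24}. Its link to injectivity is standard \cite{PKLDH22,MBBDN23}, and we use it in the following form.

\begin{lemma}\label{lem:crit}
(i) If some $x$ has $\#\{i:(Bx)_i\geq0\}<n$, then $x\mapsto\max(DBx+b,0)$ is noninjective for every diagonal $D\geq0$ and every $b\in\mR^m$.

(ii) If every $n$ rows of $B$ are linearly independent, then $B$ is injective if and only if $d(B)\geq n$.
\end{lemma}
\begin{proof}
(i) Near a large multiple of $x$, every gate with $(Bx)_i<0$ has constant output. The remaining rows have a common nonzero null vector.

(ii) If $d(B)\geq n$ and the outputs at $x\neq0$ and $x'$ agree, then $n$ rows annihilate $x-x'$, so $x=x'$. If $d(B)<n$, take a minimizer. Fewer than $n$ rows vanish there, and a small perturbation makes all of them negative. Then (i) applies.
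\end{proof}

Let $P=\mathrm{Id}-\frac1m\1\1^T$ and $\bar a=\frac1mA^T\1$. Then
\begin{equation}\label{eq:center}
PA=A-\1\bar a^T,\qquad\bar a\sim N(0,\mathrm{Id}/m)\ \mbox{is independent of }PA.
\end{equation}
Centering is therefore a rank one update. Its Frobenius norm is about $\sqrt n$, while $\|A\|_F$ is of order $n$. With unit gains, zero offsets, and a stabilizer $\eps_0>0$, layer normalization \cite{BKH16} gives the
\begin{equation}\label{eq:ln}
\textbf{\emph{Normalized ReLU layer:}}\qquad x\mapsto\max\Big(\frac{PAx}{s(x)},0\Big),\qquad s(x)=\sqrt{\|PAx\|^2/m+\eps_0}.
\end{equation}
The map $x\mapsto x/s(x)$ is a bijection onto the open ellipsoid $\{u:\|PAu\|^2<m\}$. By positive homogeneity, (\ref{eq:ln}) is injective exactly when $PA$ is.

We compare it with a much larger class. Let $\tilde A\in\mR^{N\times n}$, $N\geq m$, be a pool of standard Gaussian rows. An
\begin{equation}\label{eq:adapted}
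\textbf{\emph{$\eta$-adapted ReLU layer:}}\qquad x\mapsto\max\big(D(\tilde A_I+L+\Delta)x+b,0\big)
\end{equation}
is specified by a set $I$ of $m$ distinct rows, a matrix $L$ of rank at most $\eta n$, a matrix $\Delta$ with $\|\Delta\|_F\leq\eta n$, a real diagonal matrix $D$, and a vector $b$. All five may depend on $\tilde A$ in any way. The norms of $L$, $D$, and $b$ are unrestricted.

\begin{theorem}\label{thm:main}
The number $\aad$ defined in (\ref{eq:cap}) satisfies $3<\aad<\min(5.33,\ainj)$ and has the following properties.
\begin{itemize}
\item[(a)] If $\alpha>\aad$, then $PA$ and the normalized layer (\ref{eq:ln}) are injective whp. Moreover, there is an integer $C=C(\alpha)$ such that a pool of size $N=Cm$ whp has an injective submatrix $\tilde A_I$ with $|I|=m$.
\item[(b)] If $\alpha<\aad$, there is an $\eta>0$ such that, for all large $n$ and all $m\leq N\leq e^{\eta n}$,
\[
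\mP\big(\mbox{some $\eta$-adapted ReLU layer is injective}\big)\leq e^{-\eta n^2}.
\]
\item[(c)] For every $\eta>0$ there is an $\alpha<\aad$ at which whp $A+L$ is injective for some $L$ with $\mathrm{rank}\,L\leq\eta n$ and $\|L\|_F\leq\eta n$.
\end{itemize}
\end{theorem}

\subsection{Related technical results}

For the plain layer, Stojnic \cite{Sto24} obtained the values $7.6477$, $7.4486$, $6.7157$, and $6.7004$ on successive levels of lifting. Xie \cite{Xie26} proved that $d(A)/n$ converges and that the resulting threshold satisfies $4\leq\ainj<7$. The value $6.698$ remains numerical, so the inequality $\aad<\ainj$ needs its own proof. The free energy of the spherical perceptron with a general bounded potential was determined in \cite{OAI26}. We use that result to show that $\aad$ exists and to obtain its formula. None of these works allows the weights to be changed after they are seen.

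By Gale duality, $d(PA)$ measures the neighborliness of a Gaussian polytope. The one-sided bounds of Donoho and Tanner \cite{DT05} and Stojnic \cite{Sto13} therefore give sufficient conditions for the injectivity of $PA$. The bounds of Section \ref{sec:num} are of this kind. The main new point here is the converse, Theorem \ref{thm:main}(b).

The closest precedent for that converse concerns spherical mixed $p$-spin glasses. Huang and Sellke \cite{HS23}, building on Subag's concentration for many orthogonal replicas \cite{Sub18}, found exponentially many almost orthogonal near ground states in the absence of an external field. They deduced a change in the large deviation speed (see \cite{LFD24} for related physics predictions). Their Hamiltonian is a Gaussian process, while that of a perceptron is not. We follow instead Chatterjee's route from chaos to multiple valleys in the Sherrington--Kirkpatrick model \cite{Cha09}. It combines an exponential moment argument, due to Lata{\l}a \cite[Section 1.4]{Tal11}, with positivity of Hermite coefficients. We add two ingredients. The first is a second overlap, between the gate responses, whose mean is removed by centering. The second is the use of overlap moments of order proportional to $n$, which controls all subspaces of small linear dimension at once.

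\subsection{Free energy view}\label{sec:free}

Let $\sigma$ be the uniform probability measure on $\mS$. For $\beta\geq1$, a cap of radius $1/\beta$ has measure at least $(3\beta)^{-n}$. Hence every $K$-Lipschitz $g$ and every $B\in\mR^{m\times n}$ satisfy
\begin{equation}\label{eq:soft}
0\leq\max_{x\in\mS}\sum_ig((Bx)_i)-\frac1\beta\log\int e^{\beta\sum_ig((Bx)_i)}d\sigma(x)\leq\frac{K\sqrt m\|B\|+n\log(3\beta)}{\beta}.
\end{equation}

Let $\Gamma$ be the set of nondecreasing functions $\gamma:[0,1]\rightarrow[0,\infty)$ and let $W$ be a standard Brownian motion. For Lipschitz $g$ set
\begin{equation}\label{eq:V}
V_\gamma(g)\triangleq\sup_v\mE\Big[g\Big(W_1+\int_0^1\gamma(q)v_q\,dq\Big)-\frac12\int_0^1\gamma(q)v_q^2\,dq\Big],
\end{equation}
where $v$ ranges over progressively measurable controls of finite expected cost.

For step functions this is a nested Gaussian integral of the type used in fl RDT. Suppose that $g$ is also bounded, $0=q_0<\dots<q_r=1$, and $\gamma=c_k$ on $[q_{k-1},q_k)$. The Cole--Hopf transform and It\^o's formula (see \cite[Section 3]{OAI26}) give $V_\gamma(g(\cdot+h))=f_0(h)$, where
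\begin{equation}\label{eq:rec}
f_r=g,\qquad f_{k-1}(h)=\frac1{c_k}\log\mE\exp\big(c_kf_k(h+\sqrt{q_k-q_{k-1}}Z)\big).
\end{equation}
For $c_k=0$ the last expression is a plain expectation.

Increasing $\gamma$ makes each drift in (\ref{eq:V}) cheaper, so $V_\gamma(g)$ is nondecreasing in $\gamma$. Testing with a fixed control then shows that $V_{\gamma_j}(g)\rightarrow V_\gamma(g)$ whenever $\gamma_j\uparrow\gamma$. Rescaling and shifting the control give, for $\beta>0$, $t\in\mR$, $\Lambda=\int_0^1\gamma$, and $\id(h)=h$,
\begin{equation}\label{eq:tilt}
V_\gamma(\beta g)=\beta V_{\beta\gamma}(g),\qquad V_\gamma(g+t\,\id)=V_\gamma(g(\cdot+t\Lambda))+\frac{t^2\Lambda}2.
\end{equation}

\begin{theorem}[\cite{OAI26}]\label{thm:oai}
For every bounded continuous $f$, the quantity $p_n(f)\triangleq\frac1n\log\int e^{\sum_if((Ax)_i)}d\sigma(x)$ converges in probability to
\[
\cP(f)\triangleq\inf_{\zeta\in\Gamma,\ \zeta\leq1}\big(\alpha V_\zeta(f)+\cS(\zeta)\big),\qquad\cS(\zeta)\triangleq\frac12\int_0^1\Big(\frac1{\int_q^1\zeta}-\frac1{1-q}\Big)dq,
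\]
with $V_\zeta(f)$ given by (\ref{eq:V}).
\end{theorem}
The theorem is stated in \cite{OAI26} for $m=\lfloor\alpha n\rfloor$. Since $f$ is bounded, adding or removing $o(n)$ rows does not change the limit.

\section{Connection to disorder chaos}\label{sec:chaos}

In this section $\phi:\mR\rightarrow[0,1]$ is smooth with bounded derivatives, $K$ bounds $|\phi'|$ and $|\phi''|$, and
\[
H_A(x)\triangleq\sum_{i=1}^m\phi((PAx)_i).
\]
The next theorem says that no low rank update raises the ground state energy beyond what centering achieves.

\begin{theorem}\label{thm:rigid}
For every $\eps>0$ there is an $\eta>0$ such that, for all large $n$, the following holds with probability at least $1-e^{-\eta^2n^2/2}$. Simultaneously for all $L$ and $\Delta$ with $\mathrm{rank}\,L\leq\eta n$ and $\|\Delta\|_F\leq\eta n$,
\[
\min_{x\in\mS}\sum_{i=1}^m\phi\big(((A+L+\Delta)x)_i\big)\leq\mE\min_{\mS}H_A+\eps n.
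\]
\end{theorem}

We first prove a chaos estimate. Let $G_A$ be the Gibbs measure whose density $\rho_A$ with respect to $\sigma$ is proportional to $e^{-\beta H_A}$. Under $\mE_t$, the pairs $(A_{ij},A'_{ij})$ are independent pairs of jointly normal standard variables with correlation $t$. The bracket $\langle\cdot\rangle$ averages over independent samples $x=x^1,x^2$ from $G_A$ and $x'=x'^1,x'^2$ from $G_{A'}$.

\begin{lemma}\label{lem:chaos}
For every $\beta\geq1$ and $t\in(0,1)$ there are $C,\theta>0$ such that, for all large $n$ and all integers $p\geq1$,
\[
\mE_t\big\langle(x^Tx')^{2p}\big\rangle\leq(Cp/n)^{\theta p}.
\]
\end{lemma}
\begin{proof}
Constants in this proof may depend on $\phi$, $\beta$, and $\alpha$. With $\phi'$ and $\phi''$ acting componentwise, associate with $(A,x)$ the objects
\[
y=P\phi'(PAx),\qquad M=P\,\mathrm{diag}(\phi''(PAx))P.
\]
They satisfy $\1^Ty=0$, $\|y\|_\infty\leq2K$, $\|y\|\leq K\sqrt m$, and $\|M\|\leq K$. Define $y'$ and $M'$ from $(A',x')$ in the same way and set
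\[
R=x^Tx',\qquad S=\frac{y^Ty'}m,\qquad Q=m(R^2+S^2),\qquad\Psi(t,s)=\mE_t\langle e^{sQ}\rangle.
\]
The symbols $R_{ab},S_{ab},Q_{ab}$ denote these quantities for the pair $(x^a,x'^b)$.

\medskip\noindent\underline{\textbf{\emph{(i) Independent weights:}}} Let $t=0$, so that $(x,y)$ and $(x',y')$ are independent. Rotational invariance of the rows makes $x'$ uniform on $\mS$. Thus $\mP(|R|>u)\leq2e^{-cmu^2}$.

Permuting the rows of $A'$ leaves $H_{A'}$ unchanged and permutes $y'$. Therefore $mS$ has the law of $\sum_iy_iy'_{\pi(i)}$, with $\pi$ an independent uniform permutation. Given $y$ and $y'$, this sum has mean $(\1^Ty)(\1^Ty')/m=0$. This is where centering is needed. A transposition changes the sum by at most $16K^2$, so Maurey's concentration inequality on the symmetric group \cite{Led01} gives $\mP(|S|>u)\leq2e^{-cmu^2}$. By Cauchy--Schwarz, $\Psi(0,s_0)\leq C$ for some $s_0\in(0,1]$.

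\medskip\noindent\underline{\textbf{\emph{(ii) Weakly correlated weights:}}} Let $\nabla$ and $\nabla'$ be the gradients in $A$ and $A'$, and let a dot denote the sum over matching entries. For $0\leq s\leq1$, Gaussian integration by parts gives
\begin{align}
\partial_t\Psi&=\mE_t\iint\nabla\cdot\nabla'\big(e^{sQ}\rho_A(x)\rho_{A'}(x')\big)\,d\sigma(x)\,d\sigma(x')\nonumber\\
&=\mE_t\Big\langle e^{sQ}\Big[s\nabla\cdot\nabla'Q+\big(s\nabla Q+\nabla\log\rho_A(x)\big)\cdot\big(s\nabla'Q+\nabla'\log\rho_{A'}(x')\big)\Big]\Big\rangle.\label{eq:ibp}
\end{align}
Direct differentiation yields $\nabla H_A(x)=yx^T$ and
\[
\nabla Q=2S\,My'x^T,\qquad\nabla'Q=2S\,M'yx'^T,\qquad\nabla\cdot\nabla'Q=\frac{2R}m\,y'^TMM'y+2RS\,\mathrm{tr}(MM').
\]
In addition, $\nabla\log\rho_A(x)$ is the average over $x^2$ of $X=-\beta(y^1(x^1)^T-y^2(x^2)^T)$. Define $X'$ analogously. The bounds on $y$ and $M$ give
\begin{align*}
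|\nabla\cdot\nabla'Q|&\leq C+Cm|RS|,&|\nabla Q\cdot\nabla'Q|&\leq CmS^2,\\
|\nabla Q\cdot X'|+|X\cdot\nabla'Q|&\leq Cm|S|\sum_{a,b}|R_{ab}|,&|X\cdot X'|&\leq Cm\sum_{a,b}|R_{ab}S_{ab}|.
\end{align*}
Each right hand side is at most $C(1+\sum_{a,b}Q_{ab})$.

Under $\mE_t\langle\cdot\rangle$, every $Q_{ab}$ has the law of $Q$. Also $e^{su}v\leq e^{su}u+e^{sv}v$ for $u,v\geq0$. Thus (\ref{eq:ibp}) implies
\[
\partial_t\Psi\leq C_1(\Psi+\partial_s\Psi)
\]
for some $C_1\geq1$. Consequently $e^{-C_1t}\Psi(t,s_0-C_1t)$ is nonincreasing on $[0,t_0]$, where $t_0=s_0/(2C_1)$. In particular, $\Psi(t_0,s_0/2)\leq C$. Writing $F(t)=\mE_t\langle R^{2p}\rangle$, we obtain $F(t_0)\leq(Cp/n)^p$ for all $p\geq1$.

\medskip\noindent\underline{\textbf{\emph{(iii) Arbitrary correlation:}}} Let $T(A)=\int x^{\otimes2p}dG_A$, so that $F(t)=\mE_t[T(A)\cdot T(A')]$. Expanding $T$ in Hermite polynomials gives $F(t)=\sum_ka_kt^k$ with $a_k\geq0$ and $\sum_ka_k=\mE\|T(A)\|_F^2\leq1$. If $t\leq t_0$, then $F(t)\leq F(t_0)$. Otherwise $t=t_0^\theta$ with $\theta\in(0,1)$, and H\"older's inequality gives $F(t)\leq F(t_0)^\theta$.
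\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
We find near minimizers orthogonal to every subspace of small linear dimension. We then raise the probability of this event by isoperimetry.

\medskip\noindent\underline{\textbf{\emph{(i) A measure on near minimizers:}}} Let $\hat A$ be an independent copy of $A$. Set
\[
A_t=\sqrt t\,A+\sqrt{1-t}\,\hat A,\qquad\nu_A=\mE_{\hat A}G_{A_t}.
\]
Nonnegativity of relative entropy gives $\int H_AdG_A\leq-\beta^{-1}\log\int e^{-\beta H_A}d\sigma$, and the same holds for $A_t$. Moreover, $|H_A-H_{A_t}|\leq K\sqrt m\|A-A_t\|$ on $\mS$. Together with (\ref{eq:soft}), these facts give
\[
\mE\Big[\int H_Ad\nu_A-\min_{\mS}H_A\Big]\leq Cn\Big(\frac{\log(3\beta)}\beta+\sqrt{1-t}\Big),
\]
with $C$ depending only on $\phi$ and $\alpha$. Fix $\beta$ and $t<1$ for which the right hand side is at most $\eps n/120$.

Let $p=\lceil\delta n\rceil$, with $\delta>0$ to be chosen, and let $\bar T=\int x^{\otimes2p}d\nu_A$. Two conditionally independent copies of $A_t$ have correlation $t$. Lemma \ref{lem:chaos} therefore gives $\mE\|\bar T\|_F^2\leq(Cp/n)^{\theta p}$, with $C$ and $\theta$ independent of $\delta$. Let $\cG$ be the set of matrices $A$ satisfying
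\begin{align*}
\int H_Ad\nu_A&\leq\min_{\mS}H_A+\frac{\eps n}{12},&\|\bar T\|_F^2&\leq10(Cp/n)^{\theta p},\\
\min_{\mS}H_A&\leq\mE\min_{\mS}H_A+\frac{\eps n}4,&\|A\|&\leq3\sqrt m.
\end{align*}
By Markov's inequality, each of the first two conditions has probability at least $0.9$. The other two hold whp, the third because $\min_{\mS}H_A$ is $K\sqrt m$-Lipschitz in $A$. Hence $\mP(A\in\cG)\geq1/2$ for large $n$.

\medskip\noindent\underline{\textbf{\emph{(ii) Avoiding every subspace:}}} Let $A\in\cG$ and let $U\subset\mR^n$ be any subspace of dimension at most $p$, with orthogonal projection $\Pi_U$. Its unit sphere has a $\frac12$-net of size at most $5^p$. We have $\|\Pi_Ux\|\leq2\max_v|v^Tx|$, the maximum being over the net. Since $\int(v^Tx)^{2p}d\nu_A=\bar T\cdot v^{\otimes2p}\leq\|\bar T\|_F$,
\[
\int\|\Pi_Ux\|\,d\nu_A\leq\big(20^p\|\bar T\|_F\big)^{1/(2p)}\leq8(Cp/n)^{\theta/4}\triangleq a.
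\]
Choose $\delta$ so small that $3a<1$ and $18Kma\leq\eps n/4$ for large $n$.

Markov's inequality under $\nu_A$ provides an $x$ with both $H_A(x)\leq\min_{\mS}H_A+\eps n/4$ and $\|\Pi_Ux\|\leq3a$. Projecting $x$ onto $U^\perp$ and normalizing moves it by at most $6a$, and $H_A$ is $3Km$-Lipschitz. We have shown that
\begin{equation}\label{eq:avoid}
A\in\cG,\ \dim U\leq p\quad\Longrightarrow\quad\min_{\mS\cap U^\perp}H_A\leq\mE\min_{\mS}H_A+\frac{3\eps n}4.
\end{equation}

\medskip\noindent\underline{\textbf{\emph{(iii) Absorbing the updates:}}} By Gaussian isoperimetry \cite{Led01}, with probability at least $1-e^{-\eta^2n^2/2}$ there is an $A^\circ\in\cG$ with $\|A-A^\circ\|_F\leq\eta n$. Given $L$ and $\Delta$, set $\Delta^\circ=\Delta+A-A^\circ$. Let $U$ be spanned by $(A^\circ)^T\1$, the rows of $L$, and the leading $\lceil p/3\rceil$ right singular vectors of $\Delta^\circ$. If $\eta\leq\delta/3$, then $\dim U\leq p$ for large $n$. Every $x\in\mS\cap U^\perp$ satisfies
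\[
(A+L+\Delta)x=PA^\circ x+\Delta^\circ x,\qquad\|\Delta^\circ x\|^2\leq\frac{3\|\Delta^\circ\|_F^2}p\leq\frac{12\eta^2n}\delta.
\]
The term $\Delta^\circ x$ changes the energy by at most $K\sqrt m\|\Delta^\circ x\|$, which is below $\eps n/4$ for small $\eta$. Applying (\ref{eq:avoid}) to $A^\circ$ completes the proof.
\end{proof}

\section{Practical utilization}

To apply Theorem \ref{thm:rigid}, we must pass from a smooth loss to the count of active gates and then evaluate the centered ground state. The two statements below do this. Both are proved in Appendix \ref{app:formula}.

\begin{lemma}\label{lem:margin}
Let $B=A$ or $B=PA$. For every $\eps>0$ there is a $\kappa>0$ such that whp
\[
d_\kappa(B)\leq d(B)\leq d_{-\kappa}(B)\leq d_\kappa(B)+\eps n.
\]
\end{lemma}

For $\gamma\in\Gamma$, $\chi>0$, and $\tau\in\mR$ set
\begin{align}
\psi_\chi(h)&\triangleq\min\Big(\frac{\max(h,0)^2}{2\chi},1\Big),&\lambda(q)&\triangleq\chi+\int_q^1\gamma,\nonumber\\
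J(\gamma,\chi,\tau)&\triangleq-V_\gamma\big(-\psi_\chi(\cdot+\tau)\big)-\frac{\tau^2}{2\lambda(0)},&\cE(\gamma,\chi)&\triangleq\frac12\int_0^1\frac{dq}{\lambda(q)}.
\end{align}

\begin{theorem}\label{thm:formula}
In probability,
\[
\frac{d(PA)}n\rightarrow e_{ad}(\alpha)\triangleq\sup_{\gamma,\chi,\tau}\big(\alpha J(\gamma,\chi,\tau)-\cE(\gamma,\chi)\big).
\]
The ratio $d(A)/n$ converges to the same supremum restricted to $\tau=0$.
\end{theorem}

The second statement is a zero temperature form of the formula in \cite{Xie26}. With the infima running over parameters for which the denominator is positive, we obtain the two capacities
\begin{equation}\label{eq:cap}
\aad\triangleq\inf_{\gamma,\chi,\tau}\frac{1+\cE(\gamma,\chi)}{J(\gamma,\chi,\tau)},\qquad\ainj=\inf_{\gamma,\chi}\frac{1+\cE(\gamma,\chi)}{J(\gamma,\chi,0)}.
\end{equation}
Indeed, $J\leq1$ and $\cE\geq0$, so $e_{ad}$ is finite, convex, and continuous. It exceeds $1$ exactly when $\alpha>\aad$. For $\alpha<\aad$ we have $\alpha J-\cE\leq(\alpha/\aad)(\aad J-\cE)\leq\alpha/\aad$. Thus
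\begin{equation}\label{eq:sign}
e_{ad}(\alpha)-1\quad\mbox{has the sign of}\quad\alpha-\aad.
\end{equation}
The same reasoning applies with $\tau=0$, and Lemma \ref{lem:crit} identifies the resulting threshold as $\ainj$. By Section \ref{sec:free}, both infima may be restricted to step functions $\gamma$. Each capacity is therefore the limit of a nonincreasing hierarchy of upper bounds computed from (\ref{eq:rec}).

The following comparisons are proved in Appendix \ref{app:strict}.

\begin{lemma}\label{lem:strict}
One has $3<\aad<\ainj$. The function $\alpha/2-e_{ad}(\alpha)$ is strictly increasing on $(1,\infty)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The bounds on $\aad$ are those of Lemma \ref{lem:strict} and Section \ref{sec:num}.

\medskip\noindent\underline{\textbf{\emph{(a) Normalization and pruning:}}} Every $n$ rows of $PA$ are almost surely independent. Theorem \ref{thm:formula}, (\ref{eq:sign}), and Lemma \ref{lem:crit}(ii) show that $PA$ is injective whp.

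For pruning, fix $\eps>0$ with $e_{ad}(\alpha)>1+3\eps$. We construct a copy of $PA$ most of whose rows belong to the pool. The rows of $PA$ are standard normal vectors conditioned to sum to zero. Given the first $i-1$ rows, with sum $s_{i-1}$, the next one has law
\[
N\big(-s_{i-1}/k,\ (1-1/k)\mathrm{Id}\big),\qquad k=m-i+1.
\]
Call step $i$ \emph{regular} if $k\geq\eps n$ and $\|s_{i-1}\|^2\leq mn$. The coordinates of each $s_i$ are independent with variance at most $m/4$. Hence whp all but $\eps n$ steps are regular.

At a regular step, the displayed law has relative entropy at most some $K_0(\eps,\alpha)$ with respect to the law of a standard normal vector $g$. Let $\varrho$ be its density with respect to that law. For $T>1$,
\[
w\triangleq\mE\min(\varrho(g),T)\geq1-\frac{\mE[\varrho(g)\max(\log\varrho(g),0)]}{\log T}\geq1-\frac{K_0+1}{\log T}.
\]
Inspect $C$ fresh pool rows and mark each with probability $\min(\varrho,T)/T$. If some row is marked, keep the first such row with probability $w$. The kept row has subprobability density
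\[
\big(1-(1-w/T)^C\big)\min(\varrho,T)\leq\varrho.
\]
If no row is kept, sample row $i$ from the normalized remainder of $\varrho$. At an irregular step, sample it directly. The resulting matrix has exactly the law of $PA$.

Take $T$ and then $C$ so large that a regular step fails to keep a pool row with conditional probability at most $\eps/(2\alpha)$. By Azuma's inequality, whp at most $2\eps n$ rows in total come from outside the pool. Deleting them leaves a matrix with $d\geq d(PA)-2\eps n\geq n$, which is injective. Adding unused pool rows restores $m$ rows and preserves injectivity.

\medskip\noindent\underline{\textbf{\emph{(b) Impossibility:}}} Fix $\eps>0$ with $e_{ad}(\alpha)<1-3\eps$ and take $\kappa$ from Lemma \ref{lem:margin}. Choose a smooth $\phi$ with $1_{\{h\geq0\}}\leq\phi(h)\leq1_{\{h>-\kappa\}}$. Then
\[
\mE\min_{\mS}H_A\leq\mE\,d_{-\kappa}(PA)\leq(1-2\eps)n
\]
for large $n$. Let $\eta_0$ be given by Theorem \ref{thm:rigid}.

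For a fixed $I$ and a fixed diagonal sign matrix $\Sigma$, the matrix $\Sigma\tilde A_I$ is standard Gaussian. Outside an event of probability $e^{-\eta_0^2n^2/2}$, every matrix $B=\Sigma(\tilde A_I+L+\Delta)$ within the budgets $\eta_0n$ has an $x$ with $\#\{i:(Bx)_i\geq0\}\leq(1-\eps)n$. Every diagonal $D$ can be written as $|D|\Sigma$, so Lemma \ref{lem:crit}(i) applies to (\ref{eq:adapted}). There are at most $(2N)^m\leq e^{2\alpha\eta n^2}$ pairs $(I,\Sigma)$. A union bound proves (b) for any $\eta\leq\eta_0$ with $(2\alpha+1)\eta\leq\eta_0^2/2$.

\medskip\noindent\underline{\textbf{\emph{(c) Sharpness of the budgets:}}} We may assume $\eta\leq1$. Let $\rho=\eta^2/2$ and $k=\lfloor\rho n/2\rfloor$. Replace rows $k+1,\dots,2k$ of $A$ by the negatives of rows $1,\dots,k$, and center the last $m-2k$ rows among themselves. This update has rank at most $k+1$ and squared Frobenius norm $(\rho+o(1))n^2$ whp.

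The paired gates reveal $k$ linear forms of the input. For every nonzero input, the centered gates whp reveal at least $(e_{ad}(\alpha-\rho)-o(1))n$ more. Any $n$ of all these forms are almost surely independent. The layer is thus injective whp if $e_{ad}(\alpha-\rho)+\rho/2>1$. Lemma \ref{lem:strict} and $e_{ad}(\aad)=1$ give this inequality at $\alpha=\aad$. By continuity it also holds slightly below.
\end{proof}

Depth does not change the capacity under low rank adaptation. Consider a network whose layers all have $m$ gates. Adding a large multiple of $\1\1^T$ to a later weight matrix makes it invertible with positive entries, so that layer is linear and injective on nonnegative inputs. Rank one updates therefore suffice at every depth when $\alpha>\aad$. When $\alpha<\aad$, the first layer already fails.

The new capacity is also visible in the plain layer, without any adaptation.

\begin{corollary}\label{cor:prob}
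For all large $n$,
\[
\mP(A\mbox{ is injective})=\begin{cases}0,&\alpha<3,\\e^{-\Theta(n^2)},&3<\alpha<\aad,\\e^{-\Theta(n)},&\aad<\alpha<\ainj.\end{cases}
\]
\end{corollary}
\begin{proof}
Take $x\in\mS$ orthogonal to $n-1$ rows. One of $\pm x$ activates at most $(m-n+1)/2$ gates, which settles $\alpha<3$. In the second range, the upper bound is Theorem \ref{thm:main}(b) and the lower bound is proved in Appendix \ref{app:lower}.

In the third range, $d(A)/n$ has a limit below one, and replacing a row changes $d(A)$ by at most one. The bounded differences inequality gives the upper bound. For the lower bound, Lemma \ref{lem:margin} provides a $\kappa>0$ with $d_\kappa(PA)\geq n$ whp. By (\ref{eq:center}), the independent event $\|\bar a\|\leq\kappa$ has probability at least $e^{-Cn}$. On that event $d(A)\geq d_\kappa(PA)$.
\end{proof}

\subsection{Numerical evaluations}\label{sec:num}

Every admissible choice of $(\gamma,\chi,\tau)$ in (\ref{eq:cap}) bounds $\aad$ from above. The parameter $\chi$ corresponds to $\nu$ in \cite{Sto24}. We give two choices that can be checked with a table of $\Phi$.

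\subsubsection{$r=1$ -- first level of lifting}

Take $\gamma=0$, $\chi=0.845$, and $\tau=0.3$. Then
\[
\aad\leq\frac{2\chi+1}{\mE\min(\max(Z+\tau,0)^2,2\chi)-\tau^2}<\frac{2.69}{0.4059}<6.63.
\]

\subsubsection{$r=2$ -- partial second level of lifting}

Take $\gamma\equiv5/2$, $\chi=5/48$, and $\tau=1$. Then $\gamma\cE=\log5$ and $\gamma J=-\log Y-12/25$, where $Y=\mE e^{-\gamma\psi_\chi(Z+1)}$. With $a=\sqrt{5/24}$,
\[
Y=\Phi(-1)+\frac{e^{-12/25}}5\Big(\Phi\big(5a-\tfrac15\big)-\Phi\big(-\tfrac15\big)\Big)+e^{-5/2}\Phi(1-a).
\]
The three terms are below $0.15866$, $0.06939$, and $0.05801$. Hence $\gamma J>0.7715$ and
\[
\aad\leq\frac{5/2+\log5}{\gamma J}<\frac{4.1095}{0.7715}<5.33.
\]

\begin{table}[h]
\caption{Upper bounds on $\aad$, and the plain layer values of \cite{Sto24} on the same levels}\vspace{.1in}
\centering
\def\arraystretch{1.2}
\begin{tabular}{||l||c|c|c||c||c||}\hline\hline
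Level of lifting&$\gamma$&$\chi$&$\tau$&Adapted layer&Plain layer\\\hline\hline
First&$0$&$0.845$&$0.3$&$\mathbf{6.63}$&$7.6477$\\\hline
Partial second&$5/2$&$5/48$&$1$&$\mathbf{5.33}$&$7.4486$\\\hline\hline
\end{tabular}
\end{table}

\section{Conclusion}

We determined the injectivity capacity of a Gaussian ReLU layer that may be adapted after its weights are drawn. Layer normalization attains this capacity. To go below it by a fixed amount within the class (\ref{eq:adapted}), one needs an update of linear rank, a change comparable to the norm of the weights, or an exponentially large pool of gates. The reason is that, after centering, inputs with nearly the fewest active gates can be found orthogonal to every subspace of small linear dimension.

Several questions remain open. Although the formula for $\aad$ is exact, the only numerical enclosure proved here is $3<\aad<5.33$. We have not determined the constants in the exponents of Corollary \ref{cor:prob}, the behavior at $\alpha=\aad$, or the capacity for updates of a given linear rank.

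\appendix

\section{Proofs of Lemma \ref{lem:margin} and Theorem \ref{thm:formula}}\label{app:formula}

\begin{proof}[Proof of Lemma \ref{lem:margin}]
Only the last inequality needs proof. For $B=A$ the argument is essentially that of \cite[Proposition A.4]{Xie26}.

Fix $0<\xi<\min(1,(\alpha-1)/2)$. We claim that there is a $\vartheta\in(0,1)$ such that whp
\begin{equation}\label{eq:sv}
\|B\|\leq3\sqrt m,\qquad\sigma_{\min}(B_I)\geq\vartheta\sqrt m\quad\mbox{whenever }|I|=\lceil(1+\xi)n\rceil\mbox{ or }1\leq|I|\leq(1-\xi)n.
\end{equation}
Here $\sigma_{\min}$ is the least of the $\min(|I|,n)$ singular values. In the second case it suffices to treat $|I|=\lfloor(1-\xi)n\rfloor$.

Let $k_1<k_2$ be the two dimensions of $B_I$. Its columns are independent Gaussian vectors with covariance at least $(1-|I|/m)\mathrm{Id}$. Therefore a fixed unit vector of $\mR^{k_1}$ has an image of norm at most $2\vartheta\sqrt m$, under $B_I$ or $B_I^T$ as appropriate, with probability at most $(C\vartheta)^{k_2}$. Take a $\vartheta/3$-net and a union bound over $I$. The probability that (\ref{eq:sv}) fails while $\|B\|\leq3\sqrt m$ is then at most $C^m\vartheta^{\xi n}$. A small $\vartheta$ proves the claim.

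Let $\kappa\leq\vartheta/6$, let $x$ attain $d_\kappa(B)$, and put $z=Bx$. By (\ref{eq:sv}), the set $I_0=\{i:|z_i|<\vartheta\}$ has at most $(1+\xi)n$ elements. Choose $I\subset I_0$ with $|I|\leq(1-\xi)n$ and $|I_0\setminus I|\leq2\xi n+1$. There is a $v$ with $B_Iv=-\1$ and $\|v\|\leq1/\vartheta$. The vector $x'=x+3\kappa v$ has norm in $[1/2,2]$.

Consider a row with $z_i\leq\kappa$. If $i\in I$, then $(Bx')_i\leq-2\kappa$. If $i\notin I_0$, then $z_i\leq-\vartheta$, and the same conclusion holds unless $|(Bv)_i|>\vartheta/(6\kappa)$. That exception concerns at most $324\kappa^2m/\vartheta^4$ rows. Normalizing $x'$ gives
\[
d_{-\kappa}(B)\leq d_\kappa(B)+2\xi n+1+324\kappa^2m/\vartheta^4.
\]
It remains to take $\xi$ and then $\kappa$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:formula}]
All limits of random quantities are in probability.

\medskip\noindent\underline{\textbf{\emph{(i) Lipschitz potentials:}}} Theorem \ref{thm:oai} extends to every $K$-Lipschitz $f$. To see this, let $f^\ell$ be $f$ with its argument clipped to $[-\ell,\ell]$, so that $|f(h)-f^\ell(h)|\leq Kh^2/\ell$. Whp $|p_n(f)-p_n(f^\ell)|\leq9Km/(n\ell)$.

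For $\zeta\leq1$, a control with $\mE\int\zeta v^2=c$ has value at most $f(0)+K+K\sqrt c-c/2$. The zero control has value at least $f(0)-K$. Both bounds also hold for $f^\ell$. Thus only controls with $c\leq C(K)$ matter, and for these the terminal point in (\ref{eq:V}) has bounded second moment. It follows that $|V_\zeta(f)-V_\zeta(f^\ell)|\leq C/\ell$ uniformly in $\zeta$. Let $\ell\rightarrow\infty$.

\medskip\noindent\underline{\textbf{\emph{(ii) Zero temperature:}}} For $K$-Lipschitz $g$ define
\[
g_\chi(h)=\sup_z\Big(g(z)-\frac{(z-h)^2}{2\chi}\Big),\qquad\cM(g)=\inf_{\gamma,\chi}\big(\alpha V_\gamma(g_\chi)+\cE(\gamma,\chi)\big).
\]
Given $(\gamma,\chi)$ and a large $\beta$, let $\zeta=\gamma/\beta$ on $[0,1-\chi/\beta)$ and $\zeta=1$ elsewhere. In $V_{\beta\zeta}(g)$, a total drift $a$ on the last interval costs at least $a^2/(2\chi)$. So (\ref{eq:tilt}) gives $V_\zeta(\beta g)/\beta\leq V_\gamma(g_\chi)$. Also $\cS(\zeta)/\beta\rightarrow\cE(\gamma,\chi)$. Hence $\limsup_{\beta\rightarrow\infty}\cP(\beta g)/\beta\leq\cM(g)$.

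Conversely, given $\zeta$, take $\gamma=\beta\zeta$ and $\chi=1/\beta$. Then $g_\chi\leq g+K^2/(2\beta)$. Split the integral defining $\cE$ at $1-\beta^{-2}$. Since the integrand of $\cS$ is nonnegative, $\cE\leq(\cS(\zeta)+\log\beta+\frac12)/\beta$. Therefore
\begin{equation}\label{eq:zero}
\cM(g)\leq\frac{\cP(\beta g)}\beta+\frac{\alpha K^2+1+2\log\beta}{2\beta}.
\end{equation}
Together with (\ref{eq:soft}), this shows that $\frac1n\max_{x\in\mS}\sum_ig((Ax)_i)\rightarrow\cM(g)$.

\medskip\noindent\underline{\textbf{\emph{(iii) Centering:}}} Let $u$ be bounded and smooth with bounded derivatives. We show that
\begin{equation}\label{eq:dual}
M_n\triangleq\frac1n\max_{x\in\mS}\sum_iu((PAx)_i)\rightarrow\inf_{t\in\mR}\cM(u+t\,\id).
\end{equation}
A maximizer $x$ can be chosen independently of $\bar a$, and then $\bar a^Tx\rightarrow0$. Using it in the uncentered problem gives $M_n\leq\cM(u+t\,\id)+o(1)$ for every $t$.

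For the reverse bound, consider $\varphi_\beta(t)=\cP(\beta u+\beta t\,\id)/\beta$. It is convex, being a limit of convex functions. We check that it is differentiable. In (\ref{eq:rec}), let $\tilde\mE$ be the expectation tilted by $e^{c_kf_k}$. Differentiation gives
\[
f_{k-1}'=\tilde\mE f_k',\qquad f_{k-1}''=\tilde\mE f_k''+c_k\big(\tilde\mE(f_k')^2-(\tilde\mE f_k')^2\big).
\]
When $c_k\leq1$, this implies $f_{k-1}''+(f_{k-1}')^2\leq\tilde\mE[f_k''+(f_k')^2]$. So for $g=\beta u$, the second derivative $f_0''$ is bounded above uniformly over step functions $\zeta\leq1$. By (\ref{eq:tilt}) and monotone approximation, $V_\zeta(\beta u+\beta t\,\id)-Ct^2$ is concave in $t$, with one $C$ for all $\zeta\leq1$. Infima preserve concavity. Thus $\varphi_\beta$ is both convex and semiconcave, hence differentiable.

Testing $x=\pm\bar a/\|\bar a\|$ gives $\cM(u+t\,\id)\geq|t|\sqrt\alpha-\alpha\|u\|_\infty$. By (ii) and convexity, there is a $T$ such that, for all large $\beta$, the function $\varphi_\beta$ has a minimizer $t_\beta\in(-T,T)$.

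Consider the Gibbs measure of the potential $\beta u+\beta t_\beta\,\id$. By Chernoff's bound, for $s,\eps>0$ it gives each of the two sets $\{\pm\bar a^Tx\geq\eps\}$ mass at most
\[
\exp\big(\beta n[\varphi_\beta(t_\beta\pm s)-\varphi_\beta(t_\beta)-\alpha s\eps+o(1)]\big).
\]
Since $\varphi_\beta'(t_\beta)=0$, this tends to zero for small $s$. The partition function is therefore carried by $\{|\bar a^Tx|<\eps\}$, and (\ref{eq:center}) yields
\[
\varphi_\beta(t_\beta)\leq M_n+\alpha(\|u'\|_\infty+T)\eps+o(1).
\]
Let $\eps\rightarrow0$, apply (\ref{eq:zero}) with $K=\|u'\|_\infty+T$, and let $\beta\rightarrow\infty$. This proves (\ref{eq:dual}).

\medskip\noindent\underline{\textbf{\emph{(iv) The count of active gates:}}} Completing the square gives $(u+t\,\id)_\chi(h)=u_\chi(h+t\chi)+th+t^2\chi/2$. By (\ref{eq:tilt}), with $\tau=t\lambda(0)$, the limit in (\ref{eq:dual}) equals
\begin{equation}\label{eq:smooth}
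\inf_{\gamma,\chi,\tau}\Big(\alpha V_\gamma(u_\chi(\cdot+\tau))+\frac{\alpha\tau^2}{2\lambda(0)}+\cE(\gamma,\chi)\Big).
\end{equation}
Choose $u$ with $1_{\{h>\kappa\}}\leq-u(h)\leq1_{\{h>0\}}$. Then
\[
d_\kappa(PA)\leq-nM_n\leq d(PA),\qquad\psi_\chi(h-\kappa)\leq-u_\chi(h)\leq\psi_\chi(h).
\]
For each fixed $\chi$, the function $u_\chi$ therefore converges uniformly and from above to $-\psi_\chi$ as $\kappa\rightarrow0$. So (\ref{eq:smooth}) converges to $-e_{ad}(\alpha)$, and Lemma \ref{lem:margin} completes the proof for $PA$. For $A$, omit step (iii) and set $t=0$.
\end{proof}

\section{Proof of Lemma \ref{lem:strict}}\label{app:strict}

\noindent\underline{\textbf{\emph{(i) Large $\alpha$:}}} Write $A=[z,A']$, where $z$ is the first column, and let $z^2$ be its componentwise square. Set $w=Pz^2/\|Pz^2\|$ and $x'=A'^Tw/\|A'^Tw\|$. Given $z$, the vector $A'^Tw$ is independent of $(\mathrm{Id}-ww^T)A'$. Hence, in law,
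\[
A'x'=\|A'^Tw\|w+(\mathrm{Id}-ww^T)z',
\]
with $z'$ an independent standard normal vector. Up to an error of norm $o(\sqrt m)$, the vector $P(z+A'x')$ equals $z+z'+(z^2-\1)/\sqrt{2\alpha}$. Its fraction of positive entries tends to
\[
\mE\,\Phi\Big(Z+\frac{Z^2-1}{\sqrt{2\alpha}}\Big)=\frac12-\frac1{4\sqrt{2\pi\alpha}}+O(1/\alpha).
\]
Thus $e_{ad}(\alpha)\leq\alpha/2-c\sqrt\alpha$ for large $\alpha$. The function $\alpha/2-e_{ad}(\alpha)$ is concave and tends to infinity, so it is strictly increasing.

\medskip\noindent\underline{\textbf{\emph{(ii) $\aad>3$:}}} The number $d(PA)$ depends only on the range of $PA$, which is a uniform $n$-dimensional subspace of $\1^\perp$. Its vectors vanishing on $k<n$ fixed coordinates form a uniform $(n-k)$-dimensional subspace of the centered vectors on the other $m-k$ coordinates. Take $k=\lfloor(1-\delta)n\rfloor$ and $\alpha=3$. For small $\delta$, step (i) gives
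\[
e_{ad}(3)\leq\delta\,e_{ad}\Big(\frac{2+\delta}\delta\Big)\leq1+\frac\delta2-c\sqrt{2\delta}<1.
\]
Now apply (\ref{eq:sign}).

\medskip\noindent\underline{\textbf{\emph{(iii) $\aad<\ainj$:}}} Since $\ainj<7$ \cite{Xie26}, the infimum defining it may be restricted to pairs $(\gamma,\chi)$ with $\gamma$ a step function and $1+\cE\leq8J(\gamma,\chi,0)$. We show that a suitable $\tau$ increases $J$ by a fixed amount, uniformly over these pairs.

We first bound $\lambda(0)$. From $1/(2\lambda(0))\leq\cE\leq8$ we get $\lambda(0)\geq1/16$. For $\ell>0$, use the constant control $v=-\ell/\lambda(0)$ in (\ref{eq:V}), together with $\psi_\chi(h)\leq1_{\{h>s\}}+s^2/(2\chi)$ for $s=\ell\chi/\lambda(0)$. This gives
\[
\frac18\leq J(\gamma,\chi,0)\leq\Phi(-\ell)+\frac{\ell^2}{2\lambda(0)}.
\]
The choice $\ell=2$ yields $\lambda(0)\leq20$.

Run (\ref{eq:rec}) with $g=-\psi_\chi$, inserting a breakpoint $q_j=1/2$ if necessary. Every $f_k$ is nonincreasing with values in $[-1,0]$. Represent $f_j$ by the control problem on $[1/2,1]$. There a total drift $a$ costs at least $a^2/(2\int_{1/2}^1\gamma)$. Since $\psi_\chi(h)=\min_z(1_{\{z>0\}}+(z-h)^2/(2\chi))$, this bound and the zero control give
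\[
\mE\psi_{20}(h+W_{1/2})\leq-f_j(h)\leq\mP(h+W_{1/2}>0).
\]
So $f_j(-h_0)-f_j(h_0)\geq1/2$ for an absolute constant $h_0$. It follows that $\mE[-f_j'(\tau+W_{1/2})]\geq c$ for all $\tau\in[0,1]$, with an absolute $c>0$.

Put $F_k=f_k(\tau+W_{q_k})$ and $c_0=0$. Differentiating (\ref{eq:rec}) gives $f_0'(\tau)=\mE[e^\Xi f_j'(\tau+W_{1/2})]$, where
\[
\Xi=\sum_{k=1}^jc_k(F_k-F_{k-1})=c_jF_j-\sum_{k=1}^j(c_k-c_{k-1})F_{k-1}\geq-c_j\geq-2\lambda(0)\geq-40.
\]
Hence, for $\tau\in[0,1]$,
\[
J(\gamma,\chi,\tau)\geq J(\gamma,\chi,0)+ce^{-40}\tau-8\tau^2.
\]
A small fixed $\tau$ increases $J$ by an absolute $c'>0$. Since $J\leq1$, (\ref{eq:cap}) gives $\aad\leq\ainj/(1+c')$. \qed

\section{The remaining lower bound in Corollary \ref{cor:prob}}\label{app:lower}

Let $\alpha>3$. We show that $\mP(d(A)\geq n)\geq e^{-Cn^2}$. The argument applies the sign change count behind cyclic polytopes \cite{Gale63} to blocks of fixed size. Choose an integer $k$ large, then $\ell$ large, and $\xi,\eps>0$ small, so that
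\begin{equation}\label{eq:blocks}
\alpha(k-1)\Big(\frac1k-\frac9{\ell^2}\Big)-(1+\xi)>2(1+\eps).
\end{equation}
Fix a deterministic $B$ satisfying (\ref{eq:sv}) and split its rows into blocks of size $k$. If $(z_0,\dots,z_{k-1})$ is a block of $Bx$, let $\pi(s)=\sum_lz_l(\omega s)^l$, with $\omega>0$ a small constant. Define a matrix $B^\circ$ by letting the corresponding block of $B^\circ x$ be $((-1)^s\pi(s))_{s=1}^k$. Leftover rows are zero.

Let $x\in\mS$. All but $9m/\ell^2$ blocks of $Bx$ have entries bounded by $\ell$. In such a block, let $j$ be the first index with $|z_j|\geq\vartheta$, or $j=k$ if there is none. By (\ref{eq:sv}), these indices sum to at most $(1+\xi)n$ over the blocks.

If $j<k$, the $j$-th differences of $\pi$ equal $j!z_j\omega^j+O(\omega^{j+1})$, with a constant depending only on $k$ and $\ell$. Take $\omega$ and then $\kappa>0$ small. The sequence $\pi(s)-(-1)^s\kappa$ then has $j$-th differences of one strict sign, so it changes sign at most $j$ times. Each adjacent pair of entries below $\kappa$ in the block of $B^\circ x$ produces a sign change. Hence at least $(k-1-j)/2$ entries of that block are at least $\kappa$. For $j=k$ this bound is trivial.

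Summing over blocks and using (\ref{eq:blocks}), we find that $B^\circ x$ has at least $(1+\eps)n$ entries that are at least $\kappa$. Consequently, $\|A-B^\circ\|\leq\kappa\sqrt{\eps n}$ implies $d(A)\geq n$.

Write $\kappa\sqrt{\eps n}=3s\sqrt m$, where $s<1$ is bounded away from zero. Shifting and then rescaling the Gaussian density on this symmetric ball give
\[
\mP\big(\|A-B^\circ\|\leq3s\sqrt m\big)\geq e^{-\|B^\circ\|_F^2/2}\,s^{mn}\,\mP(\|A\|\leq3\sqrt m)\geq e^{-Cn^2},
\]
because $\|B^\circ\|_F^2\leq Cn^2$. \qed

\end{document}
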